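\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assump}{Assumption}
\newtheorem{algdes}{Setup}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\diver}{div}

\title{Time-delay Induced Tracking of Moving Optima\\ and the Speed Limit of Extremum Seeking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how fast the minimizer of a time-varying convex objective may move if it is to be tracked with one function value per time step. The objective may change its shape arbitrarily between steps. For $G$-Lipschitz objectives on $\R^n$ whose optimal value changes by at most $\sigma$ per step, the critical speed for accuracy $\eps$ is $\eps^3/(n^{5/2}G(\eps+\sigma)^2)$. A formula with the same exponent $5/2$ holds for smooth objectives. Below this speed, a stochastic extremum seeking algorithm with time-delayed measurement differences and a matrix-valued adaptive dither is $\eps$-optimal most of the time. Above it, in high dimension, any algorithm can be kept from producing a single $\eps$-optimal iterate by a sequence of objectives fixed in advance.
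\end{abstract}

\section{Introduction}

Extremum seeking (ES) steers a system to the minimum of a cost that can be measured but is otherwise unknown. A main reason to run such a scheme in closed loop is that the minimum moves. Continuous-time ES algorithms can follow a moving minimum closely if the dither is made fast enough \cite{scheinker,grushkovskaya}. A sampled system, however, delivers one number per time step, so there is a speed beyond which no algorithm can follow.

Our starting point is the algorithm of Dimitrieski, Reyer, Belabbas and Ebenbauer \cite{source},
\begin{equation}\label{eq:source}
\begin{aligned}
x_{k+1}&=x_k-\rho y_k+\hat g(y_k,w_k),\\
y_{k+1}&=(1-\beta)y_k+\hat h(y_{k-1},w_{k-1})\big(J(x_k)-J(x_{k-1})\big).
\end{aligned}
\end{equation}
It evaluates the objective only at the current state. It correlates the difference of two successive measurements with the noise that caused it, and its dither amplitude is state-dependent with a positive floor. Convergence is proven in \cite{source} for a fixed scalar quadratic, and time-varying problems are named there as a purpose of the adaptive amplitude. For a fixed objective, one exact evaluation per step is a mild restriction, since two steps imitate a finite difference. When the objective changes between the two steps, this is no longer so.

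The main contribution of this paper is to determine what such algorithms can achieve on time-varying convex problems in $\R^n$. We bound the change per step of the minimizer by $\delta$ and that of the optimal value by $\sigma$, and we impose no other relation between successive objectives. Let $r=\eps/G$ for $G$-Lipschitz objectives and $r=\sqrt{\eps/L}$ for objectives with $L$-Lipschitz gradient. We show that, up to logarithmic factors, the largest speed $\delta$ at which accuracy $\eps$ can be maintained is
\begin{equation}\label{eq:speed}
\bar\delta:=\frac{r}{n^{5/2}}\Big(\frac{\eps}{\eps+\sigma}\Big)^2 .
\end{equation}
It is attained by a time-invariant recursion that keeps the features of \eqref{eq:source} listed above. The converse covers all algorithms, and it holds even for smooth strongly convex objectives with condition number $n$.

Tracking with random perturbations has been studied under strong convexity in \cite{granichin}. Differences of successive measurements are used in \cite{zhang} to bound the regret against a fixed point. The strongest results we know for general convex objectives come from bandit optimization \cite{zhao,liu}. The dynamic regret bound of \cite{liu} tolerates a speed proportional to $n^{-5}$, while the lower bounds there reflect the $n^2$ measurements needed for noisy strongly convex problems \cite{shamir}. A better guarantee follows by periodically restarting the recent method of \cite{bakhtiari26}, whose regret against a fixed point is $\tilde O(n^{3/2}\sqrt T)$. This tolerates a speed of order $r\eps^2/(n^3V^2)$, where $V$ is the range of the objective values over the search domain. Formula \eqref{eq:speed} gains a factor $\sqrt n$, replaces $V$ by $\eps+\sigma$, and cannot be improved further. In particular, for Lipschitz objectives and $\sigma=0$, the attainable accuracy is of order $\delta$ rather than $\delta^{1/3}$. These bandit results allow constraints and bound the mean cost, whereas we treat the unconstrained problem and bound a truncated mean.

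Our algorithm adapts the covariance of a Gaussian dither. This construction and the log-determinant in our analysis follow Lattimore and Gy\"orgy \cite{lattimore} (see also \cite{fokkema}), who treat a fixed objective and also use differences of successive measurements. Working with a logarithm of the objective, and using only its monotonicity along rays, is an idea of Lee and Valiant \cite{leevaliant}. We add an exact integration by parts identity for the update and a saturation of the inverse covariance. The saturation is responsible for the factor $\sqrt n$.

The second main idea concerns the converse. We let the minimizer be a two-sided moving average of white noise, and we arrange that the measurements depend only on its past and present terms. Revealing random directions one at a time goes back to \cite{nemirovski}. Convex functions that hide a minimizer from almost all directions appear in \cite{bubeck,bakhtiari25,rajaraman}; see \cite{he} for recent lower bounds on the regret against a fixed point. Our addition is the moving average, whose visible part moves about $\sqrt n$ times faster than the minimizer itself.

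Section~\ref{sec:main} states the problem and the two theorems. Section~\ref{sec:examples} works out special cases, and Section~\ref{sec:conclusions} lists what remains open. All proofs are in the Appendix.

\textit{Notation:} We write $|x|$ for the Euclidean norm and $|x|_P^2:=x^\top Px$. For a symmetric matrix $E$, $\|E\|_*$ is the sum of the absolute values of its eigenvalues. The positive semidefinite order is $\preceq$, and $\mathbf 1_{\mathcal A}$ is the indicator of an event $\mathcal A$.

\section{Problem Statement and Main Result}\label{sec:main}

Let $J_0,\dots,J_{T-1}:\R^n\to\R$ be unknown objective functions. At time step $k$ a state $x_k\in\R^n$ is chosen and $J_k(x_k)$ is measured. An \emph{ES algorithm} is any rule that chooses $x_k$ as a measurable function of the earlier measurements and of a random seed. Given $\eps>0$, the goal is to keep the excess cost
\[
e_k:=J_k(x_k)-J_k^*,\qquad J_k^*:=\min_{x\in\R^n}J_k(x),
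\]
below $\eps$. The algorithm may know $T$, $\eps$ and the constants in the following assumption.

\begin{assump}\label{ass}
Each $J_k$ is convex and has a minimizer $x_k^*$ such that
\[
|x_k^*|\le R,\qquad |x_{k+1}^*-x_k^*|\le\delta,\qquad |J_{k+1}^*-J_k^*|\le\sigma .
\]
Moreover, one of the following holds:
\begin{enumerate}[label=(\alph*)]
\item all $J_k$ are $G$-Lipschitz, in which case $r:=\eps/G$;
\item all $J_k$ have an $L$-Lipschitz gradient, in which case $r:=\sqrt{\eps/L}$.
\end{enumerate}
\end{assump}

We define $\bar\delta$ by \eqref{eq:speed} and set
\[
s:=\eps+\sigma,\qquad \Lambda:=\Lambda_0+\ln T+\ln(1+R/r),
\]
where $\Lambda_0$ is a sufficiently large absolute constant. For $k\ge1$ we propose the system
\begin{subequations}\label{sys}
\begin{align}
x_k&=m_k+\lambda P_k^{-1/2}w_k,\\
\psi_k&=\arsinh\big((J_k(x_k)-J_{k-1}(x_{k-1}))/s\big),\label{sys:psi}\\
\hat m_k&=m_k-\eta\psi_kP_k^{-1/2}h(w_k),\\
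\hat P_k&=\sat\big(P_k+\eta\gamma\psi_kP_k^{1/2}(w_kw_k^\top-I)P_k^{1/2}\big),\label{sys:P}\\
P_{k+1}&=(1-\beta)\hat P_k+\beta P_1,\qquad m_{k+1}=(1-\beta)P_{k+1}^{-1}\hat P_k\hat m_k .\label{sys:forget}
\end{align}
\end{subequations}

\begin{algdes}\label{setup}
The elements of system \eqref{sys} are chosen as follows.
\begin{enumerate}[label=(\alph*)]
\item The initial values are $x_0=m_1=0$ and $P_1=(re^{\Lambda})^{-2}I$, and
\[
\gamma=2n\Lambda,\qquad \lambda=\frac1{2n\Lambda^2},\qquad
\eta=\frac{\eps/s}{n^3\Lambda^{9}},\qquad \beta=\frac{(\eps/s)^2}{n^3\Lambda^{21/2}} .
\]
\item The map $\sat$ clips the eigenvalues of a symmetric matrix to $[0,1/(\gamma r^2)]$, and
\[
h(w):=\tfrac12\big(\lambda^{-1}-\gamma\lambda(|w|^2-n-1)\big)w .
\]
\item The vector $w_k\sim\mathcal N(0,I)$ is independent of the $\sigma$-algebra $\F_k$ generated by $(J_j,x_j^*)_{j\le k}$ and $(w_j)_{j<k}$.
\end{enumerate}
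\end{algdes}

By Setup~\ref{setup}(c), the objective may be random and may react to the entire past of the algorithm. It only must not anticipate the current dither. The delayed difference in \eqref{sys:psi} removes the optimal value, which may drift far over time. The function $\arsinh$ compresses the large differences caused by changes of shape. The matrix $P_k^{-1/2}$ takes the place of the scalar amplitude in \eqref{eq:source}, and the saturation is its floor. Equation \eqref{sys:forget} slowly discounts old information. The second term in $h$ makes the identity of Lemma~\ref{lem:stein} exact.

Our main result consists of two theorems. The first says that system \eqref{sys} tracks at speed $\bar\delta$, up to a logarithmic factor.

\begin{thm}\label{thm:upper}
Let Assumption~\ref{ass} hold with $\delta\le\Lambda^{-11}\bar\delta$, and let $T\ge n^3(s/\eps)^2\Lambda^{11}$. Then system \eqref{sys} with Setup~\ref{setup} satisfies
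\[
\frac1T\sum_{k=0}^{T-1}\E\big[\min\{e_k,s\}\big]\le\frac{\eps}{10}.
\]
In particular, the expected fraction of time steps with $e_k>\eps$ is at most $1/10$.
\end{thm}

Restarting every $T$ steps gives the same bound for the long-run average over an infinite horizon. The second theorem says that tracking fails completely once the speed exceeds $\bar\delta$ by a logarithmic factor.

\begin{thm}\label{thm:lower}
There is an absolute constant $C_0$ with the following property. Suppose that
\[
n\ge C_0\Lambda,\qquad R\ge\sqrt n\,r,\qquad \delta\ge C_0\Lambda^{3/2}\bar\delta .
\]
Then, in each of the cases (a) and (b) and for every ES algorithm, there is a non-random sequence $J_0,\dots,J_{T-1}$ satisfying Assumption~\ref{ass} such that
\[
\Prob\big(e_k>\eps\text{ for all }0\le k<T\big)\ge\frac9{10}.
\]
In case (b) all $J_k$ can be taken strongly convex with modulus $L/n$.
\end{thm}

The exponent $5/2$ has the following informal explanation. With a dither of norm $r$, about $n^2(s/\eps)^2$ measurements are needed to find a descent direction, and this direction may remain useful only over a distance $r$. Its angle with the direction to the minimizer may have cosine $n^{-1/2}$. These measurements then bring the state only $r/\sqrt n$ closer to the minimizer. Theorem~\ref{thm:lower} realizes this situation, and Theorem~\ref{thm:upper} shows that no worse one exists.

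\section{Examples}\label{sec:examples}

In this section we solve $\delta=\bar\delta$ for $\eps$, ignoring constants and powers of $\Lambda$. The resulting accuracies are attained by Theorem~\ref{thm:upper} and are optimal in the range of Theorem~\ref{thm:lower}. The parameters of Setup~\ref{setup} are chosen for the proof, and we report no simulations.

For Lipschitz convex objectives, the optimal accuracy is
\[
\eps\approx n^{5/2}G\delta+n^{5/6}(G\delta)^{1/3}\sigma^{2/3}.
\]
Thus a drift of the optimal value is harmless up to $\sigma\approx n^{5/2}G\delta$ per step, which is as large as the tracking error itself.

For smooth convex objectives, and for smooth strongly convex objectives with any modulus $\mu\le L/n$, the optimal accuracy is
\[
\eps\approx n^{5}L\delta^2+n(L\delta^2)^{1/5}\sigma^{4/5}.
\]
The upper bound applies in particular to the time-varying multidimensional version of the objective in \cite{source},
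\[
J_k(x)=J^*+\tfrac12(x-x_k^*)^\top H_k(x-x_k^*),\qquad \mu I\preceq H_k\preceq LI,
\]
with arbitrarily switching $H_k$. Most of the time, $|x_k-x_k^*|$ is then at most of order $n^{5/2}\sqrt{L/\mu}\,\delta$. The initial distance to the minimizer enters only through $\Lambda$.

Bounded measurement errors are also covered. An error $\nu_k$ with $|\nu_k|\le\bar\nu$ that does not anticipate $w_k$ can be added to $J_k$. This leaves $e_k$ unchanged and increases $\sigma$ by at most $2\bar\nu$. The errors need not have zero mean.

\section{Conclusions and Outlook}\label{sec:conclusions}

We have shown that \eqref{eq:speed} is, up to logarithmic factors, the largest speed at which a convex optimum can be tracked from one measurement per time step. The algorithm that attains it combines
\begin{enumerate}[label=\roman*)]
\item a random dither correlated with a compressed, time-delayed measurement difference, and
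\item a matrix-valued dither amplitude with a floor.
\end{enumerate}

Several questions are not settled here. Theorem~\ref{thm:upper} bounds a truncated mean, so it limits how often large excess costs occur but not their contribution to the mean. The algorithm is tuned to a given accuracy and does not adapt to an unknown $\delta$. The powers of $\Lambda$ have not been optimized. Finally, Theorem~\ref{thm:lower} does not exclude higher speeds for smaller classes, such as objectives with condition number well below $n$ or with slowly varying shape.

\section{Appendix}

Replacing $J_k(x)$ by $J_k(rx)/\eps$ and rescaling \eqref{sys} accordingly, we assume throughout that $r=\eps=1$. Then $s=1+\sigma$, and $G=1$ or $L=1$. The letters $C$ and $c_0$ denote positive absolute constants that may change from line to line and do not depend on $\Lambda_0$. We use without further comment that $\Lambda\ge\Lambda_0$ is large.

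\subsection{Auxiliary Results}

Lemmas~\ref{lem:stein}--\ref{lem:delay} concern system \eqref{sys} under the hypotheses of Theorem~\ref{thm:upper}. Put $B:=e^\Lambda$ and $a:=\gamma\lambda=1/\Lambda$. The hypotheses give
\begin{equation}\label{eq:params}
\beta=\frac{\eta}{s\Lambda^{3/2}},\qquad \delta\le\sqrt n\,\beta,\qquad
\max\{n,s,\gamma\}\le\frac1\beta\le T,\qquad T(1+R)=Be^{-\Lambda_0}.
\end{equation}
In both cases of Assumption~\ref{ass}, the function $\ell_k:=J_k-J_k^*$ satisfies, at every point of differentiability and hence almost everywhere,
\begin{equation}\label{eq:growth}
0\le\ell_k(x)\le\nabla\ell_k(x)^\top(x-x_k^*)\le(1+|x-x_k^*|)^2,\qquad
|\nabla\ell_k(x)|\le1+\sqrt{2\ell_k(x)} .
\end{equation}
We abbreviate
\[
\Delta_k:=J_k(x_k)-J_{k-1}(x_{k-1}),\qquad g_k:=\frac{e_k}{\sqrt{s^2+\Delta_k^2}} .
\]

The first lemma expresses the mean effect of an update as a derivative along rays.

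\begin{lemma}\label{lem:stein}
Let $w\sim\mathcal N(0,I)$ and $W:=ww^\top-I$. Let $b\in\R^n$, let $P$ be symmetric, and let $\psi:\R^n\to\R$ be locally Lipschitz with polynomially bounded gradient. Then
\begin{align}
\E\big[\psi(w)\big(2b^\top h(w)+\gamma b^\top Wb-\tr W\big)\big]
&=-\E\big[(1+ab^\top w)\nabla\psi(w)^\top(w-b/\lambda)\big],\label{eq:stein1}\\
\E\big[\psi(w)\tr(PW)\big]&=\E\big[\nabla\psi(w)^\top Pw\big].\label{eq:stein2}
\end{align}
\end{lemma}

\begin{proof}
For a polynomial vector field $V$, Gaussian integration by parts gives
\[
\E[\nabla\psi^\top V]=\E\big[\psi\,(w^\top V-\diver V)\big].
\]
The choice $V=Pw$ yields \eqref{eq:stein2}. For \eqref{eq:stein1}, let $t:=b^\top w$ and $V=(1+at)(w-b/\lambda)$. Since $a/\lambda=\gamma$,
\[
w^\top V=|w|^2-t/\lambda+at|w|^2-\gamma t^2,\qquad
\diver V=n+(n+1)at-\gamma|b|^2 .
\]
Hence $w^\top V-\diver V=\tr W-2b^\top h(w)-\gamma b^\top Wb$.
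\end{proof}

Our Lyapunov function is
\[
\Phi(m,P,x):=|x-m|_P^2+\tr P-\gamma^{-1}\ln\det(B^2P),\qquad P\succ0 .
\]
The trace term ensures that saturation does not increase $\Phi$. We denote by $P_k'$ the argument of $\sat$ in \eqref{sys:P}.

\begin{lemma}\label{lem:potential}
For all $k\ge1$ and $|x|\le R$,
\begin{enumerate}[label=(\roman*)]
\item $B^{-3}I\preceq P_k\preceq\gamma^{-1}I$, $\ \Phi(m_k,P_k,x)\ge|x-m_k|_{P_k}^2-1$, and $\Phi(0,P_1,x)\le1$;
\item if $P_k'\succ0$, then $\Phi(m_{k+1},P_{k+1},x)\le(1-\beta)\Phi(\hat m_k,P_k',x)+\beta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The bounds on $P_k$ follow from $0\preceq\hat P_k\preceq\gamma^{-1}I$, $P_1=B^{-2}I$ and \eqref{eq:params}. They give $\gamma^{-1}\ln\det(B^2P_k)\le2n\Lambda/\gamma=1$. Also $\Phi(0,P_1,x)\le(R^2+n)/B^2\le1$.

(ii) We have $0\prec\hat P_k\preceq P_k'$, and $p\mapsto p-\gamma^{-1}\ln p$ is increasing for $p\ge1/\gamma$. Therefore $\Phi(\hat m_k,\hat P_k,x)\le\Phi(\hat m_k,P_k',x)$. The quadratic function
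\[
x\mapsto(1-\beta)|x-\hat m_k|_{\hat P_k}^2+\beta|x|_{P_1}^2
\]
is nonnegative, has Hessian $2P_{k+1}$ and is minimal at $m_{k+1}$. It is thus at least $|x-m_{k+1}|^2_{P_{k+1}}$. Since $\ln\det$ is concave,
\[
\Phi(m_{k+1},P_{k+1},x)\le(1-\beta)\Phi(\hat m_k,\hat P_k,x)+\beta\Phi(0,P_1,x),
\]
and (i) completes the proof.
\end{proof}

Set $x_T^*:=x_{T-1}^*$, $\Phi_k:=\Phi(m_k,P_k,x_k^*)$ and $\G_k:=\{|w_k|^2\le n\Lambda^2\}$. From $\E[e^{|w_k|^2/4}]=2^{n/2}$ we get
\begin{equation}\label{eq:tail}
\Prob(\G_k^c)\le e^{-\Lambda^2/5}.
\end{equation}
Let $\tau$ be the first $k\in\{2,\dots,T\}$ such that $\Phi_k>8$ or $\G_{k-1}$ fails, with $\tau=\infty$ if there is none. Then $\{k<\tau\}\in\F_k$. We write $\E_k$ for the conditional expectation given $\F_k$.

\begin{lemma}\label{lem:step}
For $1\le k<T$ there is an $\F_{k+1}$-measurable random variable $Z_k$, equal to zero on $\{k\ge\tau\}$, such that on $\{k<\tau\}$
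\begin{equation}\label{eq:Z}
|Z_k|\le C\Lambda^{-5},\qquad \E_k[Z_k^2]\le C\beta\Lambda^{-3/2},\qquad
\E_k[Z_k]\le2\beta-\tfrac{\eta}{4}\E_k[g_k].
\end{equation}
On $\{k<\tau\}\cap\G_k$ we have $e_k\le B^4$ and
\begin{equation}\label{eq:rec}
\Phi_{k+1}\le(1-\beta)(\Phi_k+Z_k)+2\beta .
\end{equation}
\end{lemma}

\begin{proof}
We work on $\{k<\tau\}$, condition on $\F_k$, and drop the index from $P_k,w_k,\psi_k,\ell_k$. Define
\[
b:=P^{1/2}(x_k^*-m_k),\qquad t:=b^\top w,\qquad v:=\eta\psi h(w),\qquad E:=\eta\gamma\psi(ww^\top-I).
\]

\emph{Step 1: size of the update.} Since $\Phi_k\le8$, Lemma~\ref{lem:potential}(i) gives $|b|\le3$. The vector $x_k-x_k^*=P^{-1/2}(\lambda w-b)$ thus has norm at most $B^{3/2}(3+\lambda|w|)$. By \eqref{eq:growth}, almost surely,
\begin{equation}\label{eq:crude}
e_k\le\nabla\ell(x_k)^\top(x_k-x_k^*)\le B^3(4+\lambda|w|)^2 .
\end{equation}
On $\G_k$ we have $\lambda|w|\le1$, and so $e_k\le B^4$. The same argument at the previous step gives $e_{k-1}\le B^4$; for $k=1$ this follows from $x_0=0$. As $|\Delta_k|\le e_k+e_{k-1}+s$ and $|\arsinh z|\le\ln(1+2|z|)$, we obtain
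\[
|\psi|\le C\Lambda(1+\lambda|w|).
\]
The definitions give
\[
|v|\le C\eta|\psi|(n\Lambda^2+|w|^2)|w|,\qquad
|Eb|\le\eta\gamma|\psi|(|t||w|+3),\qquad
\|E\|_*\le\eta\gamma|\psi|(|w|^2+n).
\]
Let $U:=|v|+|Eb|+\gamma^{-1/2}\|E\|_*$. Every fixed moment of $t$ and of $|w|/\sqrt n$ is bounded by an absolute constant. H\"older's inequality and the definition of $\G_k$ therefore give, respectively,
\begin{equation}\label{eq:U}
\E_k[U^2]\le C\eta^2n^3\Lambda^6=C\beta\Lambda^{-3/2},\qquad
U+\|E\|_*\le C\eta n^2\Lambda^4\le C\Lambda^{-5}\ \text{ on }\G_k .
\end{equation}

\emph{Step 2: expansion of $\Phi$.} On $\G_k$ the eigenvalues of $E$ lie in $[-\frac12,\frac12]$. Hence $P_k'=P^{1/2}(I+E)P^{1/2}\succ0$ and $\ln\det(I+E)\ge\tr E-\|E\|_*^2$. Moreover $|x_k^*-\hat m_k|^2_{P_k'}=(b+v)^\top(I+E)(b+v)$. Expanding, we find on $\G_k$ that
\[
\Phi(\hat m_k,P_k',x_k^*)\le\Phi_k+X+2U^2,\qquad
X:=2b^\top v+b^\top Eb-\gamma^{-1}\tr E+\tr(PE).
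\]
Put $Z_k:=(X+2U^2)\mathbf 1_{\G_k}$. Since $|b|\le3$ and $P\preceq\gamma^{-1}I$, we have $|X|\le6U$. The first two bounds in \eqref{eq:Z} now follow from \eqref{eq:U}.

By Lemma~\ref{lem:potential}(ii), on $\G_k$,
\[
\Phi(m_{k+1},P_{k+1},x_k^*)\le(1-\beta)(\Phi_k+Z_k)+\beta\le9,
\]
so that $|x_k^*-m_{k+1}|_{P_{k+1}}\le4$. Because of the saturation,
\[
|x_{k+1}^*-x_k^*|_{P_{k+1}}\le\delta/\sqrt\gamma\le\beta/\sqrt{2\Lambda}.
\]
Replacing $x_k^*$ by $x_{k+1}^*$ thus increases $\Phi$ by at most $9\beta/\sqrt{2\Lambda}\le\beta$. This proves \eqref{eq:rec}.

\emph{Step 3: the mean of $X$.} As a function of $w$, the variable $\psi$ has the gradient
\[
\nabla\psi=\lambda\zeta P^{-1/2}\nabla\ell(x_k),\qquad \zeta:=(s^2+\Delta_k^2)^{-1/2}\le1/s .
\]
By \eqref{eq:growth},
\[
\pi:=\nabla\psi^\top(w-b/\lambda)=\zeta\,\nabla\ell(x_k)^\top(x_k-x_k^*)\ge g_k\ge0 .
\]
Lemma~\ref{lem:stein} gives
\begin{equation}\label{eq:meanX}
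\E_k[X]=-\eta\,\E_k[(1+at)\pi]+\eta\,\E_k\big[\zeta a\nabla\ell(x_k)^\top P^{1/2}w\big].
\end{equation}

For the first term we use $1+at\ge\frac12-a|t|\mathbf 1_{\{t<-\Lambda/2\}}$. The event $\{t<-\Lambda/2\}$ has probability at most $e^{-\Lambda^2/72}$. By \eqref{eq:crude}, the Cauchy--Schwarz inequality and $\beta\ge1/B$, the first term is at most
\[
-\tfrac\eta2\E_k[g_k]+CB^3e^{-\Lambda^2/144}\le-\tfrac\eta2\E_k[g_k]+\tfrac\beta4 .
\]

For the second term, let $q:=a|P^{1/2}w|$. Then $\E_k[q^2]\le a^2n/\gamma=1/(2\Lambda^3)$. By \eqref{eq:growth},
\[
|\nabla\ell(x_k)|\,q\le q+\sqrt{2e_k}\,q\le e_k/4+q+2q^2 .
\]
The second term in \eqref{eq:meanX} is therefore at most
\[
\tfrac\eta4\E_k[g_k]+\eta s^{-1}\Lambda^{-3/2}=\tfrac\eta4\E_k[g_k]+\beta .
\]

Finally, \eqref{eq:tail} and \eqref{eq:U} give $\E_k[|X|\mathbf 1_{\G_k^c}]\le\beta/4$ and $2\E_k[U^2]\le\beta/4$. Adding these four estimates proves the last bound in \eqref{eq:Z}.
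\end{proof}

The quantity $g_k$ can be small merely because the delayed measurement was large. The next lemma shows that this costs only a logarithmic factor.

\begin{lemma}\label{lem:delay}
If $e_k\le B^4$ for all $0\le k<T$, then
\[
\sum_{k=0}^{T-1}\min\{e_k,s\}\le7\Lambda s\Big(1+4\sum_{k=1}^{T-1}g_k\Big).
\]
\end{lemma}

\begin{proof}
Call $k\ge1$ a drop if $e_{k-1}>2\max\{e_k,s\}$. If $k\ge1$ is not a drop, then
\[
|\Delta_k|\le\max\{e_k,e_{k-1}\}+s\le3\max\{e_k,s\},
\]
and hence $\min\{e_k,s\}\le4sg_k$. Let $j+1,\dots,j+l$ be a maximal run of drops. Then $2^ls<e_j\le B^4$, so $l\le6\Lambda$. Each index in the run contributes at most $s=\min\{e_j,s\}$ to the sum, and $j$ is either $0$ or not a drop. The whole sum is thus at most $1+6\Lambda$ times the sum over $0$ and the indices that are not drops.
\end{proof}

The last two lemmas serve Theorem~\ref{thm:lower}. Define
\[
\varphi(t):=\begin{cases}t^2/640,&0\le t\le160,\\ t/2-40,&t>160,\end{cases}
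\]
and fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,80]$ and $0$ on $[160,\infty)$. For a constant $D$, put
\begin{equation}\label{eq:F}
F(u,y):=4+\varphi(|u|)-50D^{-2}\chi(|u|)\,u^\top y .
\end{equation}
We first construct an objective whose values, outside a cone, do not depend on its minimizer $\theta$.

\begin{lemma}\label{lem:hide}
There is an absolute constant $D\ge100$ with the following property. Let $n\ge40$ and $\mu\in\{0,1/n\}$, and let $\theta,c,y\in\R^n$ and $\xi,J^*\in\R$ satisfy
\[
|\theta|,|c|\le\sqrt n/2,\qquad |y|\le2D,\qquad y^\top(\theta-c)\ge D^2/5,\qquad |\xi-J^*|\le1 .
\]
Then there is a $\mu$-strongly convex function $J$ with $1$-Lipschitz gradient, which is $1$-Lipschitz if $\mu=0$, attains its minimum $J^*$ at $\theta$, and satisfies
\[
J(x)=F(x-c,y)+\xi+\tfrac\mu2|x|^2\ge J^*+2
\]
for every $x$ with $|(x-c)^\top(\theta-c)|\le2|x-c|$.
\end{lemma}

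\begin{proof}
Write $u:=x-c$, $b:=\theta-c$ and $p(u):=50D^{-2}\chi(|u|)u^\top y$. The function $p$ vanishes for $|u|\ge160$, and $p$, $\nabla p$, $\nabla^2p$ are bounded in norm by $C/D$. The function $\varphi(|u|)$ is convex and $\frac12$-Lipschitz. Its gradient is $\frac1{320}$-Lipschitz, and its Hessian is $I/320$ for $|u|<160$. Hence, for $D$ large,
\[
f_1(x):=F(u,y)+\xi
\]
is convex and $1$-Lipschitz, has a $\frac12$-Lipschitz gradient, and satisfies $f_1(x)\ge J^*+2+\varphi(|u|)$. Let
\[
f_2(x):=J^*+\tfrac12|x-\theta|^2-\tfrac\mu2|x|^2 .
\]
Let $f$ be the supremum of all affine functions lying below both $f_1$ and $f_2$, and set $J(x):=f(x)+\frac\mu2|x|^2$.

\emph{Regularity.} A closed proper convex function has a $K$-Lipschitz gradient if and only if its conjugate is $1/K$-strongly convex \cite[Proposition~12.60]{rw}. Both $f_1$ and $f_2$ have this property with $K=1-\mu$. The conjugate of $f$ is the maximum of their conjugates. It is therefore $1/K$-strongly convex, and its domain lies in the unit ball. So $f$ is $1$-Lipschitz with a $(1-\mu)$-Lipschitz gradient, which gives the stated regularity of $J$.

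\emph{The minimum.} The tangent plane of $f_2$ at $\theta$ is $A_0(x)=J^*+\frac\mu2|\theta|^2-\mu\theta^\top x$. Since $t/(2\sqrt n)\le\varphi(t)+40/n$ for all $t\ge0$,
\[
A_0(x)\le J^*+\tfrac18+\tfrac14+|u|/(2\sqrt n)\le f_1(x).
\]
Thus $f\ge A_0$, that is, $J(x)\ge J^*+\frac\mu2|x-\theta|^2$. On the other hand, $f\le f_2$ gives $J(\theta)\le J^*$.

\emph{The values.} Let $t:=|u|$ and $\hat u:=u/t$, with $\hat u:=0$ if $t=0$, and suppose that $|\hat u^\top b|\le2$. The tangent plane $A$ of $f_1$ at $x$ satisfies
\[
A(\theta)=\xi+4+\big(\varphi(t)-t\varphi'(t)\big)+\varphi'(t)\hat u^\top b
-\big(p(u)-\nabla p(u)^\top u\big)-\nabla p(u)^\top b .
\]
Here $\varphi(t)-t\varphi'(t)=-\min\{t,160\}^2/640$, which is at most $-10$ for $t\ge80$. Further, $\varphi'(t)\hat u^\top b\le1$, $|p(u)-\nabla p(u)^\top u|\le C/D$, and
\[
\nabla p(u)^\top b=50D^{-2}\big(\chi(t)\,y^\top b+\chi'(t)(u^\top y)(\hat u^\top b)\big)\ge10\chi(t)-C/D .
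\]
As $\chi(t)=1$ for $t\le80$, we get for all $t$ that $A(\theta)\le\xi-5+C/D\le J^*-3$. Since $|\nabla A|\le1$ and $\mu\le\frac14$, every $z\in\R^n$ satisfies
\[
A(z)+\tfrac\mu2|z|^2\le A(\theta)+1+\tfrac14|z-\theta|^2+\mu|\theta|^2+\mu|z-\theta|^2\le J^*+\tfrac12|z-\theta|^2 .
\]
Hence $A\le f_2$, and therefore $f(x)=f_1(x)$.
\end{proof}

From now on $D$ is fixed as in Lemma~\ref{lem:hide}.

\begin{lemma}\label{lem:gauss}
Let $y\sim\mathcal N(0,D^2I/n)$ and $\xi_1,\xi_2,\ldots\sim\mathcal N(0,\varsigma^2)$ be independent. Suppose that $a_l^\top y+\xi_l$ is observed for $l=1,\dots,N$, where $N\le n^2\varsigma^2/(16D^4)$. Each $a_l$ has norm at most $1$ and is determined by the earlier observations and by side information independent of $y$ and the $\xi_l$. Let $\hat u$, with $|\hat u|\le1$, be determined by the observations and the side information. Then $\Prob(|\hat u^\top y|>1)\le Ce^{-c_0n}$.
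\end{lemma}

\begin{proof}
We may assume that $n$ exceeds a large absolute constant. By Bayes' formula, the conditional law of $y$ given the data is Gaussian with some mean $\hat y$ and with covariance
\[
\Sigma=\Big(nD^{-2}I+\varsigma^{-2}\sum_{l=1}^Na_la_l^\top\Big)^{-1}\preceq\frac{D^2}{n}I .
\]
Hence $\Prob(|\hat u^\top(y-\hat y)|>\frac12)\le2e^{-n/(8D^2)}$, and it remains to bound $|\hat y|$. We have
\[
\tr\Sigma\ge\frac{n^2}{\tr\Sigma^{-1}}\ge\frac{n^2}{n^2D^{-2}+N\varsigma^{-2}}
\ge D^2-\frac{D^4N}{n^2\varsigma^2}\ge D^2-\frac1{16}.
\]
Conditionally on the data, $|y-\hat y|^2$ has mean $\tr\Sigma$ and variance at most $2D^4/n$. By Chebyshev's inequality, it is at least $D^2-\frac18$ with probability at least $\frac34$. By symmetry, $\hat y^\top(y-\hat y)\ge0$ with probability at least $\frac12$. So $|y|^2\ge|\hat y|^2+D^2-\frac18$ with conditional probability at least $\frac14$. The Chernoff bound for the chi-squared distribution now gives
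\[
\Prob\big(|\hat y|>\tfrac12\big)\le4\,\Prob\big(|y|^2>D^2+\tfrac18\big)\le4e^{-c_0n}.\qedhere
\]
\end{proof}

\subsection{Proof of Main Result}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We first show that $\tau=\infty$ with high probability, and then sum \eqref{eq:rec}.

Let $0\le\vartheta\le\Lambda$. By \eqref{eq:Z} and the inequality $e^z\le1+z+z^2$ for $|z|\le1$,
\[
\E_j[e^{\vartheta Z_j}]\le1+2\beta\vartheta+C\vartheta^2\beta\Lambda^{-3/2}\le e^{3\beta\vartheta}.
\]
The resulting bound also holds on $\{j\ge\tau\}$, where $Z_j=0$. Define $Q_k:=\sum_{j=1}^{k-1}(1-\beta)^{k-j}Z_j$. Conditioning successively with $\vartheta=\Lambda(1-\beta)^{k-j}$ gives $\E[e^{\Lambda Q_k}]\le e^{3\Lambda}$, and hence $\Prob(Q_k>6)\le B^{-3}$.

Suppose that $\tau=k\le T$ and that $\G_{k-1}$ holds. Then \eqref{eq:rec} is valid at all earlier steps. Together with $\Phi_1\le1$, it gives $8<\Phi_k\le2+Q_k$. By \eqref{eq:params} and \eqref{eq:tail}, it follows that
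\begin{equation}\label{eq:fail}
\Prob(\tau\le T)\le T\big(B^{-3}+e^{-\Lambda^2/5}\big)\le1/B\le\beta .
\end{equation}

On $\{\tau=\infty\}$, inequality \eqref{eq:rec} and $\Phi_k\ge-1$ give $\Phi_{k+1}-\Phi_k\le(1-\beta)Z_k+3\beta$. We sum over $1\le k<T$ and use $\Phi_T-\Phi_1\ge-2$ and $\beta T\ge1$. This yields $-\sum_kZ_k\le6\beta T$. On $\{\tau\le T\}$ we still have $-\sum_kZ_k\le T$. By \eqref{eq:fail}, therefore, $-\sum_k\E[Z_k]\le7\beta T$. The last bound in \eqref{eq:Z} now implies
\[
s\,\E\Big[\sum_{k=1}^{T-1}g_k\mathbf 1_{\{k<\tau\}}\Big]\le\frac{4s}{\eta}\cdot9\beta T=36\,T\Lambda^{-3/2}.
\]

On $\{\tau=\infty\}$ all $e_k$ are at most $B^4$, so Lemma~\ref{lem:delay} applies. On the complement we bound each term $\min\{e_k,s\}$ by $s$. Altogether,
\[
\frac1T\sum_{k=0}^{T-1}\E\big[\min\{e_k,s\}\big]
\le\frac{7\Lambda s}{T}+\frac{1008}{\sqrt\Lambda}+\frac sB
\le\frac{7}{\Lambda^{10}}+\frac{1008}{\sqrt\Lambda}+e^{-\Lambda_0}\le\frac1{10}.
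\]
The final claim of the theorem follows because $s\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We construct a random sequence of objectives, analyze the algorithm on simplified measurements, and then fix one realization. Let $\mu=0$ in case (a) and $\mu=1/n$ in case (b). Put
\[
S:=\max\{1,\sigma/2\},\qquad \varsigma^2:=\frac{S^2}{4\Lambda},\qquad
M:=\Big\lfloor\frac{n}{32D^2\Lambda}\Big\rfloor,\qquad
N:=\Big\lfloor\frac{n^2\varsigma^2}{16D^4}\Big\rfloor .
\]
For $C_0$ large we have $M\ge2$ and $N\ge1$. Since $S\ge s/3$, we also have
\begin{equation}\label{eq:slow}
\frac{4D}{N\sqrt M}\le\frac{C\Lambda^{3/2}}{n^{5/2}s^2}\le\delta .
\end{equation}

\emph{Step 1: the objectives.} Let $y_j\sim\mathcal N(0,D^2I/n)$, $j\in\mathbb Z$, and $\xi_k\sim\mathcal N(0,\varsigma^2)$, $k\ge0$, be independent of each other and of the seed of the algorithm. For a time step $k$, write $i=i(k):=\lfloor k/N\rfloor$ and
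\[
\omega_j(k):=\max\Big\{0,\,1-\frac{|j-k/N|}{M}\Big\},\qquad
c_k:=\sum_{j<i}\omega_j(k)y_j,\qquad d_k:=\sum_{j>i}\omega_j(k)y_j .
\]
The minimizer will be
\[
x_k^*:=\sum_{j\in\mathbb Z}\omega_j(k)y_j=c_k+\omega_i(k)y_i+d_k .
\]
Let $\mathcal A$ be the event that, for all $0\le k<T$,
\begin{gather*}
|x_k^*|,|c_k|\le\frac{\sqrt n}{2},\qquad |x_{k+1}^*-x_k^*|\le\frac{4D}{N\sqrt M},\qquad |\xi_k|\le S,\\
D^2/2\le|y_i|^2\le4D^2,\qquad |y_i^\top d_k|\le|y_i| .
\end{gather*}

We bound the probability that one of these conditions fails at a given $k$. A sum $\sum_j\alpha_jy_j$ has norm at most $2D(\sum_j\alpha_j^2)^{1/2}$, except with probability $e^{-n/2}$. For $x_k^*$ and $c_k$ we have $\sum_j\alpha_j^2\le2M\le n/(16D^2)$. The increment $x_{k+1}^*-x_k^*$ has at most $2M+1$ nonzero coefficients, each of size at most $1/(NM)$. This covers the first two conditions. The third fails with probability at most $2e^{-2\Lambda}$, and the fourth with probability at most $2e^{-c_0n}$. Finally, $d_k$ is independent of $(y_j)_{j\le i}$, and its covariance is at most $MD^2I/n\preceq I/(32\Lambda)$. Thus
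\begin{equation}\label{eq:future}
\Prob\big(|u^\top d_k|>|u|\big)\le2e^{-16\Lambda}\quad\text{for every random vector $u$ independent of }d_k,
\end{equation}
which covers the fifth condition. Since $n\ge C_0\Lambda$, we conclude that $\Prob(\mathcal A^c)\le CTe^{-2\Lambda}$.

Set $J_k^*:=\xi_k$ if $\sigma\ge2$, and $J_k^*:=0$ otherwise. On $\mathcal A$ we then have $|\xi_k-J_k^*|\le1$ and $|J_{k+1}^*-J_k^*|\le\sigma$. Since $\omega_i(k)\ge\frac12$, we also have
\[
y_i^\top(x_k^*-c_k)\ge D^2/4-2D\ge D^2/5 .
\]
On $\mathcal A$, let $J_k$ be the function given by Lemma~\ref{lem:hide} for $(\theta,c,y,\xi,J^*)=(x_k^*,c_k,y_i,\xi_k,J_k^*)$. By \eqref{eq:slow}, this sequence satisfies Assumption~\ref{ass}. It depends only on $(y_j)$ and $(\xi_k)$.

\emph{Step 2: simplified measurements.} On the whole probability space, run the algorithm with the measurements
\[
z_k:=F(u_k,y_{i(k)})+\xi_k+\tfrac\mu2|x_k|^2,\qquad u_k:=x_k-c_k .
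\]
Fix $k$ and $i=i(k)$. In this run, $u_k$ is a function of the seed, of $(\xi_l)_{l<k}$ and of $(y_j)_{j\le i}$. It is therefore independent of $d_k$, and \eqref{eq:future} applies to it.

Next, regard the seed, $(y_j)_{j<i}$ and $(\xi_l)_{l<iN}$ as side information. It determines all measurements before step $iN$, and it determines $c_l$ for $iN\le l\le k$. By \eqref{eq:F}, each of the fewer than $N$ measurements $z_l$ with $iN\le l<k$ equals a known quantity plus $a_l^\top y_i+\xi_l$, where
\[
a_l=-50D^{-2}\chi(|u_l|)u_l,\qquad |a_l|\le8000/D^2\le1 .
\]
Lemma~\ref{lem:gauss} gives $\Prob(|u_k^\top y_i|>|u_k|)\le Ce^{-c_0n}$.

Let $\mathcal B$ be the event that $|u_k^\top(x_k^*-c_k)|\le2|u_k|$ for all $0\le k<T$. Since $x_k^*-c_k=\omega_i(k)y_i+d_k$, the two estimates and Step 1 yield
\[
\Prob(\mathcal A\cap\mathcal B)\ge1-CTe^{-2\Lambda}\ge\frac9{10}.
\]

\emph{Step 3: fixing the sequence.} By Fubini's theorem, there is a realization of $(y_j)$ and $(\xi_k)$ in $\mathcal A$ for which $\mathcal B$ has probability at least $9/10$ over the seed. Fix it, together with the corresponding $J_0,\dots,J_{T-1}$. On $\mathcal B$, Lemma~\ref{lem:hide} shows that $J_k(x_k)=z_k\ge J_k^*+2$ at every state of the simplified run. By induction on $k$, the run with the true measurements coincides with the simplified run. Hence $e_k\ge2>\eps$ for all $0\le k<T$ with probability at least $9/10$.
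\end{proof}

\end{document}
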